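# Tight sample complexity of data-driven tuning of activation hyperparameters in neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Nguyen and Sharma bounded the number of tasks needed to tune a hyperparameter of a neural network whose weights are retrained to optimality on every task. Their bound grows linearly with the number of weights, although only one real number is being learned. We show that this growth is unavoidable, and determine the exact rate. For fully connected parametric ReLU classifiers with $W$ weights, $L$ layers and $p$ tunable slopes, the worst-case number of tasks is $\Theta(pWL\log W/\varepsilon^2)$, whenever $9\le L\le W^{1/3}/5$ and $p\le\sqrt W/4$. For the ordinary network with one hidden layer and at least four times as many inputs as units, it is $pW/\varepsilon^2$ up to a factor $\log W$. The lower bounds hold for every learner. At constant accuracy they hold even when one choice of slopes fits all tasks perfectly. The proof builds datasets on which every nearly optimal network must store the digits of a slope in its weights. Finally, we show that small random perturbations of the decision thresholds reduce the dependence on $W$ from linear to logarithmic.

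## 1 Introduction

Reusing hyperparameters across tasks is attractive because there are so few of them. A network may have millions of weights and a single slope in its activation function. The weights are trained afresh on each task, so one might expect a handful of tasks to determine a good slope.

Balcan, Nguyen and Sharma (2025) made this question precise. A task $\boldsymbol x$ is a dataset, $f(\boldsymbol x,\alpha,\boldsymbol w)$ is the performance of the network with hyperparameter $\alpha$ and weights $\boldsymbol w$, and the utility of $\alpha$ is
$$u_\alpha(\boldsymbol x)=\max_{\boldsymbol w}f(\boldsymbol x,\alpha,\boldsymbol w).$$
The learner sees tasks from an unknown distribution and must nearly maximize the expected utility. In their first application, $\alpha$ interpolates between two activation functions, with the parametric ReLU as the motivating example. Their bound on the number of tasks is at least the number of weights times the depth.

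This leaves the basic question open: does the number of tasks really grow with the size of the network? We prove that it does. Tuning one slope can take as many *tasks* as learning all the weights of a single network takes *examples*, and each further slope can cost as much again.

**Our contributions.**

- For one hidden layer with $k$ units, $n\ge4k$ inputs and $p$ slopes, every learner needs $\Omega(pW/\varepsilon^2)$ tasks (Theorem 5.1). With one slope per unit and $n=4k$, this is $\Omega(W^{3/2}/\varepsilon^2)$.
- For deep fully connected networks we prove the lower bound $\Omega(pWL\log W/\varepsilon^2)$ (Theorem 5.2). It matches an upper bound that holds for datasets of any size (Theorem 3.1). This determines the worst-case sample complexity up to a constant factor (Corollary 5.3).
- If the boundary functions of a piecewise Lipschitz objective receive small independent offsets, the number of tasks no longer depends on the dimension of the weight space (Theorem 6.1).

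**Related work.** The setting belongs to data-driven algorithm design (Gupta and Roughgarden, 2016) and to inductive bias learning (Baxter, 2000; Aliakbarpour et al., 2024). Le, Nguyen and Nguyen (2026) and Nguyen and Nguyen (2026) extended the upper bounds of Balcan et al. to several hyperparameters. They also proved pseudo-dimension lower bounds for the class of all piecewise polynomial objectives, where the objective can be designed for the purpose. To our knowledge, no lower bound growing with $W$ was known for a neural network. The VC dimension of a ReLU network is $O(WL\log W)$, and is $\Omega(WL\log(W/L))$ for suitable architectures (Bartlett et al., 2019).

### 1.1 Technical overview

Our tasks consist of *probes*: pairs of nearby points with opposite labels. A classifier that passes a probe has its decision boundary between the two points. Each task mixes a constant number of distributions of probes, which we call *tests*.

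The first test asks for a decision boundary with almost $2^k$ facets. A layer of $k$ units has only $2^k$ activation patterns, so every unit is needed, and we show that the layer is approximately determined. Further tests then impose exact linear equations on its weights. One equation copies a slope into a weight. Another expresses that weight as a linear combination of $\Theta(nk)$ other weights, the *digits*.

The remaining tests make the digits discrete. With one hidden layer we use convexity and a code over the reals. In a deep network we use the later layers, after nearly exhausting their ability to oscillate. The task is then solvable only if a chosen bit of the slope has a chosen value.

### 1.2 Technical challenges and novelty

Packing bits into weights comes from VC dimension lower bounds (Bartlett, Maiorov and Meir, 1998; Bartlett et al., 2019). Le et al. (2026) make inner variables hold the digits of a hyperparameter by adding penalties to a polynomial. Two obstacles prevent a direct use of these ideas.

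1. A VC lower bound exhibits good weights. Here we must also show that *no* weights do well for the wrong slope, and we control only the data.
2. A lower bound at constant accuracy needs a constant loss of utility. Changing even one of the $\Theta(nk)$ digits must therefore spoil a constant fraction of the examples.

The main new tool is a robust identification lemma for the first layer (Lemma 4.3). We also adapt several known ideas: random subset tests (Blum, Luby and Rubinfeld, 1993), sparse parity checks (Gallager, 1963), codes with many words in a small region (Dumer, Micciancio and Sudan, 2003), collinear points that locate kinks (Bertschinger et al., 2023), and composed zigzags (Telgarsky, 2016).

## 2 Preliminaries and problem setting

**Networks.** An architecture is a fully connected network with widths $(n,k_1,\dots,k_{L-1},1)$ and $W$ weights, counting biases. The output unit is affine, and the prediction is $+1$ when the output is nonnegative. Each hidden unit applies
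$$\sigma_\beta(z)=\beta z+(1-\beta)z_+,\qquad z_+=\max(z,0).$$
Its slope $\beta$ is one of the coordinates of $\alpha\in[0,1]^p$. The assignment of coordinates to units is part of the architecture, and every coordinate is used. The case $p=1$ is that of Balcan et al. By positive homogeneity, restricting the weights to $[-1,1]$ does not change the set of classifiers.

**The tuning problem.** A task $\boldsymbol x$ is a finite multiset of labeled examples, and $u_\alpha(\boldsymbol x)$ is the largest accuracy on $\boldsymbol x$ of a network with slopes $\alpha$. Let $m(\varepsilon)$ be the least $m$ for which some learner has the following guarantee. For every task distribution $\mathcal D$, given $m$ independent tasks, it returns with probability at least $3/4$ an $\hat\alpha$ such that
$$\mathbb E_{\mathcal D}\,u_{\hat\alpha}\ge\sup_\alpha\mathbb E_{\mathcal D}\,u_\alpha-\varepsilon .$$

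**Tools.** We use two facts about the cube.

- **(F1)** A nonzero multilinear polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of $\{0,1\}^k$.
- **(F2)** A linear form with at least three nonzero coefficients vanishes on at most $3/8$ of $\{\pm1\}^k$ (Erdős, 1945).

We also use the one-block case of a theorem on quantified formulas.

**Theorem 2.1** (Nguyen and Nguyen, 2026). *Suppose that, for every instance $\boldsymbol x$ and threshold $\theta$, the condition $u_\alpha(\boldsymbol x)\ge\theta$ is a Boolean function of $\mathcal N$ formulas $\exists\boldsymbol w\in\mathbb R^d\,\Psi(\alpha,\boldsymbol w)$. Suppose each $\Psi$ is quantifier-free and involves at most $M$ polynomials of degree at most $\Delta$. Then $\{u_\alpha\}$ has pseudo-dimension $O(p\log(2\mathcal N)+pd\log(2M\Delta))$.*

## 3 The upper bound

This section combines known tools. A subsampling argument removes the dependence on the dataset size that appears in the bound of Balcan et al.

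**Theorem 3.1.** *For every architecture, $m(\varepsilon)=O(pWL\log W/\varepsilon^2)$. The bound is attained by maximizing the empirical utility.*

*Proof.* First consider tasks with $T$ examples. Once the signs in the earlier layers are fixed, the pre-activations in a layer are at most $WT$ polynomials of degree at most $2L$ in the at most $2W$ variables $(\alpha,\boldsymbol w)$. Applying the bound of Warren (1968) layer by layer gives at most $(CTL)^{2WL}$ sign patterns for all units on all examples.

Two consequences follow. The classifiers, as both $\alpha$ and $\boldsymbol w$ vary, have VC dimension $V=O(WL\log W)$. Also, the utility is determined by which patterns some $\boldsymbol w$ attains. By Theorem 2.1, its pseudo-dimension on tasks of size $T$ is $O(pWL\log(WT))$.

Now let $\pi$ be the empirical distribution of $m$ tasks of arbitrary sizes, and let $0<\delta<1$. Draw $\boldsymbol x\sim\pi$, and let $\boldsymbol x'$ consist of $T=\lceil CV/\delta^2\rceil$ independent examples from $\boldsymbol x$. Call its law $\pi'$. The VC inequality gives $|u_\alpha(\boldsymbol x)-\mathbb E[u_\alpha(\boldsymbol x')\mid\boldsymbol x]|\le\delta$ for all $\alpha$. Hence
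$$\|u_\alpha-u_{\alpha'}\|_{L_2(\pi)}\le2\delta+\|u_\alpha-u_{\alpha'}\|_{L_2(\pi')}.$$
The covering bound for classes of finite pseudo-dimension now gives a $3\delta$-cover in $L_2(\pi)$ whose size has logarithm $O(pWL\log W\cdot\log^2(2/\delta))$. Dudley's integral converges, so the Rademacher complexity is $O(\sqrt{pWL\log W/m})$. The theorem follows. (See van der Vaart and Wellner, 1996, for these standard steps.) ∎

## 4 Tools for lower bounds

### 4.1 From paired tasks to sample complexity

**Lemma 4.1.** *Let $0<\kappa<1$. Suppose that for every $\zeta>0$ there are tasks $\boldsymbol x_{g,v}$, for $g\in[G]$ and $v\in\{0,1\}$, such that:*

1. *For every $b\in\{0,1\}^G$, some $\alpha$ has utility $1$ on every $\boldsymbol x_{g,b_g}$ and at least $1-\kappa$ on the other tasks.*
2. *Every $\alpha$ has utility greater than $1-\kappa+\zeta$ on at most $G$ of the $2G$ tasks.*

*Then $m(\varepsilon)=\Omega(\kappa^2G/\varepsilon^2)$ for $\varepsilon\le\kappa/80$. Accuracy $\kappa/80$ requires more than $G/5$ tasks even when the optimal expected utility is $1$.*

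*Proof.* We use Assouad's method. Let $\mathcal D_b$ choose $g$ uniformly and then choose $v=b_g$ with probability $(1+\theta)/2$. By (1), the optimum is at least $1-\kappa+\kappa(1+\theta)/2$.

Let $E$ be the set of pairs $(g,v)$ on which the output $\hat\alpha$ exceeds $1-\kappa+\zeta$. Put $\hat b_g=v$ if $(g,v)$ is the only member of its pair in $E$, and $\hat b_g=0$ otherwise. Let $d$ be the fraction of coordinates where $\hat b\ne b$. Since $|E|\le G$, we have $\mathcal D_b(E)\le\frac12+\frac\theta2(1-d)$. So $\hat\alpha$ is suboptimal by at least $\kappa\theta d/2-\zeta$.

Take $\theta=40\varepsilon/\kappa\le1/2$, $\zeta=\varepsilon/2$, and $b$ uniform. Changing one bit of $b$ changes the law of the sample by KL divergence at most $3m\theta^2/G$. If $m\le G/(40\theta^2)$, Pinsker's inequality bounds the total variation by $1/5$. Then $\mathbb E d\ge2/5$, so $d\ge1/10$ with probability at least $1/3$. On that event the suboptimality exceeds $\varepsilon$.

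For the last claim take $\theta=1$. With $m\le G/5$, at least four fifths of the bits are unseen, and again $\mathbb E d\ge2/5$. ∎

### 4.2 Identifying the first layer

From now on $k$ exceeds a large absolute constant. We study classifiers $\chi\circ Z$, where $Z:\mathbb R^n\to\mathbb R$ is a network with one hidden layer of $k$ units, and $\chi:\mathbb R\to\{\pm1\}$ has at most $S$ discontinuities. We may rescale or translate $Z$, adjusting $\chi$ accordingly.

Let $\beta_i$ be the slope of unit $i$. We can write
$$Z=h_0+\sum_{i=1}^k\tau_i(h_i)_+$$
with signs $\tau_i$ and affine functions $h_i$, where $h_i=0$ if $\beta_i=1$. If all slopes are less than $1$, then
$$h_0=\text{const}+\sum_{i=1}^k\tau_i\gamma_ih_i,\qquad\gamma_i=\frac{\beta_i}{1-\beta_i}\ge0.\tag{1}$$

Call the first $k$ input coordinates $s_1,\dots,s_k$, with basis vectors $e_i$, and let $e=e_1+\dots+e_k$. The *probe* with center $q$, sign $y$ and width $\eta$ is the pair of examples $(q+\eta e,y)$ and $(q-\eta e,-y)$. The sign is $+1$ unless stated otherwise. A classifier *passes* a probe if it gets both examples right. A *test* is a distribution on probes.

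**Definition 4.2.** $Z$ is *standard* if, for every $i\in[k]$,
$$\tau_i=1,\qquad\beta_i\le\tfrac12,\qquad\|\nabla h_i-e_i\|_1\le\tfrac1{20k},\qquad|h_i(0)|\le\tfrac1{3k}.$$

A standard $Z$ is convex. At any point of $[-2,2]^n$ with $|s_i|\ge1/(2k)$, its function $h_i$ has the sign of $s_i$.

The *identification test* samples the surface $\sum_i(s_i)_+=1$. For each nonempty $A\subseteq[k]$ choose $j(A)\in A$, so that no index is chosen more than $2^k/10$ times. A random choice achieves this. Let $R_A$ be the point with

- $s_i=1/(4k)$ for $i\in A\setminus\{j(A)\}$, and $s_i=-1/(4k)$ for $i\notin A$;
- $\sum_{i\in A}s_i=1$, and all remaining coordinates zero.

Let $D_A$ be the ball of radius $\rho=1/(100k^2)$ around $R_A$ in the hyperplane $\sum_{i\in A}s_i=1$ of $\mathbb R^n$. The test chooses a uniform nonempty $A$ and then a uniform center in $D_A$.

**Lemma 4.3.** *There is a width $\eta_0=\eta_0(n,k,S)\in(0,\rho]$ with the following property. If $\chi\circ Z$ passes the identification test of width $\eta_0$ with probability at least $0.995$, then $Z$ is standard after permuting its units and multiplying it by a nonzero number.*

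*Proof.* Suppose there is a sequence of counterexamples with widths $\eta\to0$. We show that its late terms satisfy the conclusion.

*Facets give distinct activation patterns.* Call $A$ good if the probes centered in $D_A$ pass with probability at least $1/2$. At least $0.98\cdot2^k$ sets are good. For $a\in\{0,1\}^k$ put $Z_a=h_0+\sum_ia_i\tau_ih_i$.

When a probe passes, $Z$ takes different values at its ends, and the closed interval between them contains a discontinuity $\theta$ of $\chi$. The closed nonconstant affine pieces of $Z$ along the probe have images covering this interval. So some pattern $a=(\mathbb 1[h_i>0])_i$ occurring on the probe has $Z_a$ nonconstant and equal to $\theta$ at a point of the probe.

There are at most $S2^k$ pairs $(a,\theta)$. Thus each good $A$ has a pattern $a(A)$ such that a level set of $Z_{a(A)}$ is within $\eta\sqrt k$ of a fraction at least $1/(S2^{k+1})$ of $D_A$. The angle between $\nabla Z_{a(A)}$ and the line $\mathbb R\mathbf 1_A$ therefore tends to zero. In particular, $A\mapsto a(A)$ is eventually injective. The pattern $a(A)$ occurs at a point $q_A$ within $2\rho$ of $R_A$.

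Normalize so that $\sum_{i=0}^k\|\nabla h_i\|=1$. Pass to a subsequence on which the good sets, the map $a(\cdot)$ and the signs $\tau_i$ are fixed, and the gradients converge. Then $F(a)=\lim\nabla Z_a$ is a nonzero affine map on the cube, and
$$F(a(A))\in\mathbb R\mathbf 1_A\quad\text{for every good }A.\tag{2}$$
Call a good $A$ *visible* if $F(a(A))\ne0$. In that case the support of $F(a(A))$ is $A$. By (F1), at least $0.48\cdot2^k$ sets are visible, and the coordinates of $F$ beyond the first $k$ vanish.

*The form of $F$.* Put $y_0=1$ and $y_i=2a_i-1$, so each coordinate $F_j$ is a linear form in $y_0,\dots,y_k$. By (2), it vanishes on at least a $0.48$ fraction of the cube. Fixing $y_0=1$ does not affect events invariant under $y\mapsto-y$. So (F2) shows that $F_j$ is either zero or of the form $c_j(y_i\pm y_{i'})$. In the second case call $\{i,i'\}$ its edge.

The support of $F(a)$ is determined by the products $y_iy_{i'}$ over the edges. There are more than $2^{k-2}$ supports, so there are at least $k-1$ distinct edges. If two edges were disjoint, two coordinates of $F$ would have opposite nonzero signs on $1/8$ of the cube, contradicting (2). Hence the edges form a star, with center $i^*$.

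It follows that $F$ vanishes on at most a $2^{1-k}$ fraction of the cube. So at least $0.97\cdot2^k$ sets are visible, and there are exactly $k$ distinct edges. Any two of $F_1,\dots,F_k$ are both nonzero on a quarter of the cube, so (2) makes their coefficients equal. Thus
$$F_j=c\,(y_{i^*}\pm y_{i(j)}),\qquad\{i(j):j\in[k]\}=\{0,\dots,k\}\setminus\{i^*\}.$$

*The center is $0$.* Suppose not, and let $i(j_0)=0$. For visible $A$, the condition $j_0\in A$ is then equivalent to a fixed one of $h_{i^*}(q_A)>0$ and $h_{i^*}(q_A)\le0$. However, $\nabla h_{i^*}$ tends to a nonzero multiple of $e$, and $\langle e,q_A\rangle$ is within $1/(50k)$ of $1-(k-|A|)/(4k)$. So $h_{i^*}(q_A)$ is eventually monotone in $|A|$. This is impossible, because visible sets with and without $j_0$ occur both below and above size $k/2$.

*Conclusion.* Relabel the units so that $i(j)=j$, and divide $Z$ by $2c$. Now $F_j$ is either $a_j$ or $1-a_j$. Accordingly $\tau_j\nabla h_j$ tends to $e_j$ or $-e_j$, and $\nabla h_0$ tends to the sum of the $e_j$ over the second kind of index. All slopes are eventually less than $1$, so (1) applies. By linear independence, $\gamma_j\to0$ for the first kind and $\gamma_j\to-1$ for the second. Since $\gamma_j\ge0$, only the first kind occurs.

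Therefore $a(A)=\mathbf 1_A$ for visible $A$. Given $j$, choose visible sets $A\not\ni j$ and $A'\ni j$ with $j\ne j(A')$. Then $h_j(q_A)\le0<h_j(q_{A'})$, and the coordinates $s_j$ of these points are within $2\rho$ of $-1/(4k)$ and $1/(4k)$. As $\nabla h_j\to\tau_je_j$, this forces $\tau_j=1$ and eventually $|h_j(0)|\le1/(3k)$. So $Z$ is eventually standard. ∎

## 5 Lower bounds for neural networks

### 5.1 Main results

Below, $c$, $\varepsilon_0$ and $k_0$ are positive absolute constants. We assume $k\ge k_0$, $n\ge4k$ and $\varepsilon\le\varepsilon_0$.

**Theorem 5.1.** *For widths $(n,k,1)$ and any assignment of $p$ slopes to the units,*
$$m(\varepsilon)\ge c\,pW/\varepsilon^2 .$$

**Theorem 5.2.** *Consider widths $(n,k,1,r,\dots,r,1)$, with $L-3$ layers of width $r$. Suppose $r\ge4L$ is odd, $r^{L-3}\ge(nk)^2$, and each of the $p$ slopes is used in the first hidden layer. Then*
$$m(\varepsilon)\ge c\,p\,nkL\log r/\varepsilon^2 .$$

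At $\varepsilon=\varepsilon_0$, both bounds hold even for task distributions whose optimal expected utility is $1$.

**Corollary 5.3.** *Let $W$ be large, $9\le L\le W^{1/3}/5$ and $p\le\sqrt W/4$. The largest value of $m(\varepsilon)$ over architectures with at most $W$ weights, $L$ layers and $p$ slopes is $\Theta(pWL\log W/\varepsilon^2)$.*

*Proof.* Take $k=\lfloor\sqrt W/3\rfloor$ and $n=4k$, and let $r$ be the least odd integer at least $W^{1/3}$. The network has at most $(4/9+1/5+o(1))W$ weights and satisfies the conditions of Theorem 5.2. Combine that theorem with Theorem 3.1. ∎

### 5.2 The common construction

In both theorems every classifier has the form $\chi\circ Z$ of Section 4.2, with a bound $S$ specified later. Let $p'=\max(p-1,1)$. We construct tasks indexed by $(\iota,j,v)\in[p']\times[D]\times\{0,1\}$, and verify Lemma 4.1 with $G=p'D$ and a small rational absolute constant $\kappa$. Informally, task $(\iota,j,v)$ asks that bit $j$ of slope $\iota$ be $v$.

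Split the input coordinates into $s\in\mathbb R^k$, $t=(t_0,\dots,t_{k+1})$ and $z\in\mathbb R^N$, where $N=n-2k-2\ge n/3$. Let $e'_i$ be the basis vector of $t_i$. We regard vectors of $\mathbb R^N$ as directions in the block $z$.

Sections 5.3 and 5.4 each supply a *digit scheme*, which consists of:

- a vector $\lambda\in\mathbb R^N$ and a possibly empty linear system $Hc=\psi$ for $c\in\mathbb R^N$;
- a number $Y_{\iota,b}>0$ for each $\iota\in[p']$ and $b\in\{0,1\}^D$;
- for each task, a finite set $\mathcal Y_{\iota,j,v}\subset(0,\infty)$, coefficients $\mu_0,\dots,\mu_{k-1}$, and at most three *digit tests*.

For a matrix $C$ with rows $c_1,\dots,c_{k-1}\in\mathbb R^N$, put
$$\operatorname{val}(C)=\mu_0+\sum_{i<k}\mu_i\langle\lambda,c_i\rangle .$$
We will need three properties, (D1)–(D3). The first is:

**(D1)** Sets $\mathcal Y_{\iota,j,v}$ with different $\iota$ are disjoint, and $\mathcal Y_{\iota,j,0}\cap\mathcal Y_{\iota,j,1}=\emptyset$.

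The parameters are chosen in this order: the numerical data of the scheme and $\eta_0$, then a small scale $\xi>0$, and finally a small width $\eta$, which may depend on $\zeta$.

**First step: the tests.** Let $\operatorname{Flat}(q;V)$ be the test whose center is uniform in the ball of radius $\xi/(8k)$ around $q$ in $q+\operatorname{span}V$. For $A\subseteq[k-1]$, let $P_A$ have $s_i=1/(|A|+1)$ for $i\in A\cup\{k\}$, $s_i=-1$ otherwise, and $t=z=0$. A task uses the following tests.

1. The identification test.
2. The *linear test*. Choose $A\subseteq[k-1]$ uniformly and run $\operatorname{Flat}(P_A;V_A)$, where $V_A$ consists of:
   - (a) $e_i-\mathbb 1[i\in A]\,e_k$ for $i<k$;
   - (b) $e'_i$ for $i\in[k-1]\setminus A$, and $e'_0$ if $2\notin A$;
   - (c) $\lambda-\sum_{i=1}^{k-1}e'_i$;
   - (d) $H_\ell-\xi|A|\psi_\ell\,e_k$ for each row $H_\ell$ of $H$.
3. The *reading test* $\operatorname{Flat}(Q_1;e'_0-e_k)$. Here $Q_1$ has $s_1=s_2=1/2$, the other $s_i=-1$, and $t_k=1$.
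4. If $p\ge2$, a second reading test $\operatorname{Flat}(Q_2;e_2)$. Here $Q_2$ has $s_1=1$, the other $s_i=-1$, and $t_{k+1}=1$.
5. The digit tests, whose centers have $t=0$.
6. The *link test* $\operatorname{Flat}\big(P_{[k-1]};\ \xi\mu_0e_k+\sum_{i=1}^{k-1}\mu_ie'_i-e'_0\big)$.

Unspecified coordinates are zero. The identification test has width $\eta_0$ and the others have width $\eta$. The link test has weight $2\kappa$. The other tests, at most seven, share the remaining weight equally. For now we regard a task as this distribution of examples.

**Second step: the intended networks.** Given strings $b^1,\dots,b^{p'}\in\{0,1\}^D$, define the slopes as follows. If $p=1$, let $\alpha/(1+\alpha)=\xi Y_{1,b^1}$. If $p\ge2$, let $\alpha_\iota=\xi Y_{\iota,b^\iota}$ for $\iota<p$, and $\alpha_p=0$.

For task $(\iota,j,v)$ put $Y=Y_{\iota,b^\iota}$. If $p\ge2$, number the units so that $\beta_k=\alpha_\iota$ and $\beta_2=\alpha_p$. Given a digit matrix $C$, define for $i<k$
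$$h_i=s_i+\xi\langle c_i,z\rangle+\xi\langle\lambda,c_i\rangle t_i+\mathbb 1[i=2]\,\xi Yt_0+\mathbb 1[i=1]\,(a\,t_k+a't_{k+1}).$$
Let $h_k=(1-\beta_k)(s_k-\sum_{i<k}\gamma_ih_i)$, $h_0=\sum_{i\le k}\gamma_ih_i$, and $Z=h_0+\sum_i(h_i)_+$.

For any $Z$ with all $\tau_i=1$ and all slopes less than $1$, write $g=h_0+h_k$. Equation (1) gives
$$h_0=\text{const}+\beta_kg+(1-\beta_k)\sum_{i<k}\gamma_ih_i.\tag{3}$$
In the intended network $g=s_k$. So wherever unit $k$ is active, $Z=s_k+\sum_{i<k}(h_i)_+$, whatever the slopes are.

Choose $a$ and $a'$ so that $Z(Q_1)=Z(Q_2)=1$. They are $O(\xi)$, since both values are $1+O(\xi)$ at $a=a'=0$ and, by (3), increase at rate at least $1$ in $a$ and $a'$ respectively.

In both schemes the intended $\chi$ is $-1$ below $1$. It is $+1$ on $[1,1+\xi)$ and above $1+M\xi$, where $M$ does not depend on $\xi$. The second property of a scheme is:

**(D2)** If $b_j=v$, there is a matrix $C$, independent of $\xi$, with $Hc_i=\psi$ for all $i$ and $\operatorname{val}(C)=Y_{\iota,b}$. For small $\xi$ and then small $\eta$, an intended network with these digits passes every probe of the digit tests of $(\iota,j,v)$.

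As $\xi\to0$, the intended $Z$ becomes standard and tends to $\sum_i(s_i)_+$ uniformly on bounded sets. So for small $\xi$ it passes every identification probe.

Substitution shows that $Z=1$ at all centers of the linear test. By (3), the derivatives of $Z$ along the two reading directions are
$$\big(1+(1-\beta_k)\gamma_2\big)\xi Y-\beta_k\qquad\text{and}\qquad(1-\beta_k)\gamma_2.\tag{4}$$
Our choice of slopes makes the first vanish, and also the second when $p\ge2$. The derivative along the link direction is $\xi(\operatorname{val}(C)-Y)$. Near all these centers, $Z$ is strictly increasing in the direction $e$.

Hence, if $b^\iota_j=v$, the network given by (D2) has accuracy $1$ for small $\eta$. If $b^\iota_j\ne v$, use instead the digits of any string whose $j$th bit is $v$. All tests other than the link test still pass. At the link centers $|Z-1|\le\xi/2$, so the classifier is monotone along each link probe and gets at least one of its two examples right. The accuracy is then at least $1-\kappa$. This is condition (1) of Lemma 4.1.

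**Third step: all other networks.** We first treat an exact version of the tests. Given $Z$ and a set $\Theta$ of at most $S$ reals, call a probe with center $q$ *accepted* if $Z(q)\in\Theta$.

**Lemma 5.4.** *Let $Z$ be standard. Suppose the linear and reading tests are accepted with probability at least $1-16\kappa$, and the link test with positive probability. After dividing $Z$ and $\Theta$ by a number at least $1/2$, there are $c_0,\dots,c_{k-1}\in\mathbb R^N$ and $Y\in\mathbb R$ such that, when $t_k=t_{k+1}=0$,*
$$\begin{aligned}g&=g(0)+s_k+\xi\langle c_0,z\rangle,\\ h_i&=h_i(0)+s_i+\xi\langle c_i,z\rangle+\xi\langle\lambda,c_i\rangle t_i+\mathbb 1[i=2]\,\xi Yt_0\qquad(1\le i<k).\end{aligned}\tag{5}$$
*Moreover, $Hc_i=\psi$ for $1\le i<k$, and $Y=\operatorname{val}(C)$. If $p=1$, then $\alpha/(1+\alpha)=\xi Y$. If $p\ge2$, then $\beta_2=0$ and $\beta_k=\xi Y$.*

*Proof.* A standard $Z$ is affine on each ball used by these tests. A nonconstant affine function lies in $\Theta$ with probability zero. So acceptance with positive probability forces all the specified directional derivatives to vanish.

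Near $P_A$ we have $Z=g+\sum_{i\in A}h_i$. Its derivatives along $V_A$ vanish for at least a $1-16\kappa$ fraction of the sets $A$. Let $F_j$ be its derivative in $s_j$, viewed as an affine function of $a=\mathbf 1_A$.

By (a) and (F1), $F_i=a_iF_k$ on the whole cube, for each $i<k$. The left side has no quadratic terms, so $F_k$ is constant. Thus $\partial_{s_k}h_i=0$ for $1\le i<k$, and $F_k=(1+\gamma_k)\partial_{s_k}h_k\ge1/2$. Divide by $F_k$. Now $F_i=a_i$ and $F_k=1$, which gives the coefficients of $s$ in (5).

Apply (b) and (F1) on the subcube $a_i=0$. Among $g,h_1,\dots,h_{k-1}$, only $h_i$ can depend on $t_i$. Likewise only $h_2$ can depend on $t_0$. Define $c_i$ and $Y$ from the coefficients of $z$ and $t_0$. The derivatives along (c) and (d) are affine in $a$, so they vanish on the whole cube. Their coefficients give $\partial_{t_i}h_i=\xi\langle\lambda,c_i\rangle$ and $Hc_i=\psi$.

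The link test now gives $Y=\operatorname{val}(C)$. By (3) and (5), the derivatives in the reading tests are those in (4). Their vanishing gives the last two claims. ∎

The last property of a scheme is:

**(D3)** In Lemma 5.4, if each digit test is also accepted with probability at least $1-16\kappa$, then $\operatorname{val}(C)\in\mathcal Y_{\iota,j,v}$.

Let $\omega$ be a third of the least distance between distinct points of $\{0\}\cup\bigcup\xi\mathcal Y_{\iota,j,v}$. Say that $\alpha$ *marks* a task in the following cases:

- $p=1$, and $\alpha/(1+\alpha)$ is within $\omega$ of $\xi\mathcal Y_{\iota,j,v}$;
- $p\ge2$, one coordinate of $\alpha$ is within $\omega$ of $\xi\mathcal Y_{\iota,j,v}$, and another is within $\omega$ of $0$.

By (D1), each point belongs to at most $D$ of the sets. So each $\alpha$ marks at most $p'D=G$ tasks.

We claim that, for small $\eta$, accuracy greater than $1-\kappa+\zeta/2$ on a task implies that $\alpha$ marks it. Such a classifier fails a random probe with probability less than $2\kappa-\zeta$. So it passes the link test with probability at least $\zeta$, and fails each other test with probability less than $16\kappa$. By Lemma 4.3 we may take $Z$ standard, with the constant in (1) equal to zero. The parameters of such functions form a compact set.

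Suppose the claim fails along a sequence $\eta\to0$. Pass to a subsequence on which the task and the numbering of units are fixed, $\alpha$ and the parameters of $Z$ converge, and the at most $S$ discontinuities of $\chi$ converge in $[-\infty,\infty]$. Let $\Theta$ be the set of their finite limits.

If the probe with a given center and sign passes infinitely often, the limiting $Z$ maps that center into $\Theta$. By the reverse Fatou lemma, the limit satisfies the hypotheses of Lemma 5.4 and (D3). So the late terms of the sequence mark the task, a contradiction.

Finally, replace each test by a finite independent sample of its probes, keeping the weights of the tests. By the VC inequality, $O(WL\log W/\zeta^2)$ probes can be chosen so that no classifier's accuracy changes by more than $\zeta/2$. The second step is unaffected, since it holds probe by probe. This proves condition (2) of Lemma 4.1.

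It remains to construct the two schemes.

### 5.3 One hidden layer: proof of Theorem 5.1

Here $S=1$, and the intended classifier is the sign of $Z-1$. We need a code over the reals, which is constructed in Appendix A.

**Lemma 5.5.** *There is $\delta_0>0$ such that, for all large $N$, some system $Hc=\psi$ has at least $2^{N/2}$ solutions in $\{0,1\}^N$, and any $\delta_0N$ or fewer columns of $H$ are linearly independent over $\mathbb R$.*

Let $\mathcal F$ be the set of real solutions with at most $\delta_0N$ coordinates outside $\{0,1\}$. It is finite, because such a solution is determined by the positions and values of its Boolean coordinates.

There are at least $2^{N(k-1)/2}$ Boolean matrices with $k-1$ rows that all solve the system, and at most $k^N$ vectors of column sums. So at least $2^{N(k-1)/4}$ of these matrices share the same column sums $n_1,\dots,n_N$. By the Sauer–Shelah lemma, this family shatters a set of $D=\Omega(Nk)$ entries. For each $b\in\{0,1\}^D$, fix a matrix $C_b$ in the family with values $b$ on those entries.

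Choose $\lambda$ and $\mu=(\mu_1,\dots,\mu_{k-1})$ generic and small, so that $C\mapsto\mu^\top C\lambda$ is injective on $\mathcal F^{k-1}$ and takes values in $(-1/2,1/2)$. For task $(\iota,j,v)$, let $(i,\ell)$ be the $j$th shattered entry, and set
$$\mu_0=\iota,\qquad Y_{\iota,b}=\iota+\mu^\top C_b\lambda,\qquad\mathcal Y_{\iota,j,v}=\{\iota+\mu^\top C\lambda:\ C\in\mathcal F^{k-1},\ c_{i\ell}=v\}.$$
Property (D1) is immediate.

Let $e''_\ell$ be the basis vector of $z_\ell$. Two of the digit tests are
$$\operatorname{Flat}(P_\emptyset;e''_\ell)\qquad\text{and}\qquad\operatorname{Flat}(P_{\{i\}};e''_\ell-\xi ve_k).$$
The third chooses a uniform column $\ell'$ and considers the path with $t=0$, $z=e''_{\ell'}$ and
$$s_1=\dots=s_{k-1}=\nu,\qquad s_k=1-n_{\ell'}(\nu+\xi)_+-(k-1-n_{\ell'})\nu_+,\qquad|\nu|\le\tfrac1{4k}.$$
The path consists of three segments, which meet at $\nu=-\xi$ and $\nu=0$. The center of the probe is uniform among its four vertices and three midpoints.

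If $b_j=v$, the intended network with digits $C_b$ has $Z=1$ at all centers of these three tests, and is increasing there in the direction $e$. This gives (D2).

For (D3), the first two tests give $c_{0\ell}=0$ and $c_{0\ell}+c_{i\ell}=v$. So $c_{i\ell}=v$, and it remains to show that every row lies in $\mathcal F$.

Since $\Theta$ is a single point, the linear test shows that
$$Z(P_A)=1+g(0)+\sum_{i'\in A}h_{i'}(0)$$
takes one value for more than half the sets $A$. By (F1), $h_{i'}(0)=0$ for $1\le i'<k$.

For all but a $112\kappa<\delta_0$ fraction of the columns $\ell'$, all seven centers are accepted. Fix such a column. On each segment, $Z$ has the same value at both ends and at the midpoint. As $Z$ is an affine function plus the convex functions $(h_{i'})_+$, each of these is affine on the segment.

Along the path, $h_{i'}=\nu+\xi c_{i'\ell'}$, and $|\xi c_{i'\ell'}|\le1/(10k)$ by standardness. So $h_{i'}$ changes sign, and it must do so at an inner vertex. Hence $c_{i'\ell'}\in\{0,1\}$ for every row $i'$. Every row therefore lies in $\mathcal F$, which proves (D3).

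We have $G=\Omega(pnk)=\Omega(pW)$, and Lemma 4.1 completes the proof. ∎

### 5.4 Deep networks: proof of Theorem 5.2

Let $Z$ be the pre-activation of the single unit in the second hidden layer. Put $J=r^{L-3}$ and $M=J-1$.

**The number of oscillations.** On a line, a layer of width $r$ splits each affine piece into at most $r+1$ pieces. The single unit is monotone and adds at most one more piece in total. Every discontinuity of $\chi$ is a zero of a closed nonconstant piece. Since $r\ge4L$, every classifier of the architecture satisfies our assumption with
$$S=(r+1)^{L-3}+1\le1.3J+1 .$$

The intended classifier nearly attains this bound. Let $\Lambda$ be the continuous function with $\Lambda(0)=0$, kinks at $1/r,\dots,(r-1)/r$, and slopes $r,-r,\dots,r$. A layer of $r$ units with slopes less than $1$ computes $\Lambda$ on any bounded interval. Indeed, $r-1$ units supply the kinks, and one unit with a large bias corrects the affine part. A large bias also makes the single unit affine. So the network can output
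$$\Lambda^{\circ(L-3)}\!\left(\frac{(Z-1)/\xi+1/2}{J}\right)-\frac12 .$$
This changes sign exactly at $Z=1+\xi\nu$ for $\nu=0,\dots,M$, and the change is upward when $\nu$ is even. As $J$ is odd, $\chi$ has the form required in Section 5.2.

**The digit tests.** The system $Hc=\psi$ is empty. Choose $A\subseteq[k-1]$, $z\in\{0,1\}^N$ and $\nu\in I=\{0,\dots,\lfloor0.9M\rfloor\}$ uniformly. The two digit tests have sign $(-1)^\nu$ and centers
$$P_A+\xi\nu e_k\qquad\text{and}\qquad P_A+\xi\nu e_k+z .$$
An intended network passes both if its digits are nonnegative even integers with sum at most $M/10$.

Now assume the hypotheses of (D3). For at least a $1-320\kappa>3/4$ fraction of the pairs $(A,z)$, each of the two tests accepts at least $0.9|I|$ values of $\nu$. By (5), the values of $Z$ in the two tests are $Z(P_A)+\xi\nu$ and $Z(P_A)+\xi(\nu+w)$, where
$$w=w(A,z)=\Big\langle c_0+\sum_{i\in A}c_i,\ z\Big\rangle .$$
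Since $|\Theta|\le S<1.8|I|$, the two sets of accepted values intersect. So $w$ is an integer and $|w|\le M$.

Fix $(i,\ell)$, and partition the pairs $(A,z)$ into quadruples that differ only in whether $i\in A$ and in $z_\ell$. In some quadruple all four values of $w$ are integers of absolute value at most $M$. Their alternating sum is $c_{i\ell}$. Hence
$$c_{i\ell}\in\mathbb Z\quad\text{and}\quad|c_{i\ell}|\le4M\qquad\text{for all }1\le i<k,\ \ell\in[N].\tag{6}$$

**The encoding.** Let $R_1$ be the power of two in $(M/80,M/40]$, and let $R$ be the largest power of two at most $R_1/(kN)$. Since $J\ge(nk)^2$ and $k$ is large, $R\ge M^{1/3}$. Put
$$k'=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad B=2^{13},\qquad D=\Big\lfloor\frac{(Nk'-1)\log_2R}{13}\Big\rfloor,\qquad\lambda_\ell=R^{1-\ell}.$$
Define
$$\operatorname{Low}(C)=\sum_{i=1}^{k'}R^{-N(i-1)}\langle\lambda,c_i\rangle,\qquad\operatorname{High}(C)=\sum_{i=1}^{k'}R^{Ni-1}\langle\lambda,c_{k'+i}\rangle .$$
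These are expansions in base $R$, with place values $1,R^{-1},\dots,R^{1-Nk'}$ and $1,R,\dots,R^{Nk'-1}$ respectively. For task $(\iota,j,v)$, choose the coefficients $\mu_i$ so that
$$\operatorname{val}(C)=\iota K+B^j\left(\operatorname{High}(C)+\frac v2+\frac{\operatorname{Low}(C)}{BR_1}\right).$$
Here $K$ is more than twice the absolute value of the second term, for every task and every $C$ satisfying (6). Let $\mathcal Y_{\iota,j,v}$ be the set of values of $\operatorname{val}$ on these matrices. Then (D3) holds by definition.

Under (6), $\operatorname{High}(C)$ is an integer and $|\operatorname{Low}(C)|\le8M<BR_1/8$. So the expression in parentheses is within $1/8$ of $v/2$ modulo $1$. Together with the choice of $K$, this gives (D1).

For (D2), let $Y_{\iota,b}=\iota K+\frac12\sum_{j'=1}^Db_{j'}B^{j'}$. When $b_j=v$, we need
$$\operatorname{High}(C)=\frac12\sum_{j'>j}b_{j'}B^{j'-j},\qquad\operatorname{Low}(C)=\frac{R_1}2\sum_{j'<j}b_{j'}B^{1+j'-j}.$$
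Half of the first number is an integer less than $R^{Nk'}$. Half of the second is a multiple of $R^{1-Nk'}$ and is at most $R_1/2$. Expand both halves in base $R$, letting the leading digit of the second hold its whole integer part, and double all digits. Set any unused row to zero. The resulting digits are nonnegative and even, with sum at most $R_1+2RkN\le M/10$. This proves (D2).

Finally, $G=p'D=\Omega(p\,nkL\log r)$, and Lemma 4.1 applies. ∎

**Remark 5.6.** For $p=1$, the $D$ tasks $(1,j,1)$ are shattered with a constant gap. So one of their dual functions $\alpha\mapsto u_\alpha(\boldsymbol x)$ oscillates with constant amplitude at least $(2^D-1)/D$ times. The exponential number of oscillations allowed by the analysis of Balcan et al. thus occurs already with one hidden layer.

## 6 Randomly perturbed boundary functions

The hard tasks are specified to very high precision. Balcan et al. suggested perturbing the boundary functions as a way to obtain regularity. We show that a random perturbation also changes the sample complexity. The argument is in the spirit of the isolation bounds of Beier and Vöcking (2006) and of dispersion (Balcan, Dick and Vitercik, 2018).

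Let $\alpha\in[0,1]^p$, and let $\boldsymbol w$ range over an arbitrary set. An instance consists of boundary functions $h_1,\dots,h_M$, offsets $b_1,\dots,b_M$, and piece functions $f_a$ with values in $[0,1]$, indexed by $a\in\{0,1\}^M$. The performance is $f_a(\alpha,\boldsymbol w)$, where $a_j=\mathbb 1[h_j(\alpha,\boldsymbol w)\ge b_j]$, and $u_\alpha$ is its supremum over $\boldsymbol w$. We assume the usual measurability of suprema.

**Theorem 6.1.** *Let $\Lambda,\phi\ge1$. Suppose all boundary and piece functions are $\Lambda$-Lipschitz in $\alpha$ for the sup norm. Suppose that, given these functions, the offsets are independent with densities at most $\phi$. Then $O(p\log(2\Lambda M\phi/\varepsilon)/\varepsilon^2)$ tasks suffice for maximizing the empirical utility.*

*Proof.* Fix $\alpha$ and $\delta>0$. Let $u^\pm$ be the supremum of $f_a(\alpha,\boldsymbol w)$ over pairs $(a,\boldsymbol w)$ such that $h_j\ge b_j\mp\delta$ when $a_j=1$, and $h_j<b_j\pm\delta$ when $a_j=0$. An empty supremum is $0$. If $\|\alpha'-\alpha\|_\infty\le\delta/\Lambda$, then
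$$u^--\delta\le u_{\alpha'}\le u^++\delta .$$

Pass from $u^-$ to $u^+$ by relaxing one constraint at a time. At step $j$, condition on everything except $b_j$, and split the supremum according to $a_j$. The value changes from
$$\max\{A(b_j+\delta),A'(b_j-\delta)\}\quad\text{to}\quad\max\{A(b_j-\delta),A'(b_j+\delta)\},$$
where $A$ is nonincreasing, $A'$ is nondecreasing, and both take values in $[0,1]$. The increase has integral at most $4\delta$ over $b_j\in\mathbb R$. Therefore $\mathbb E(u^+-u^-)\le4M\phi\delta$.

With $\delta=\varepsilon/(24M\phi)$, the class is covered by $\lceil\Lambda/\delta\rceil^p$ brackets of expected width at most $\varepsilon/4$. Apply Hoeffding's inequality and a union bound to their endpoints. ∎

For example, take tasks with $T$ examples, with inputs and weights in $[-1,1]$. Before training, give each example an independent decision threshold of density at most $\phi$. The network output is $W^{O(L)}$-Lipschitz in $\alpha$, so
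$$O\big(p\,(L\log W+\log(T\phi/\varepsilon))/\varepsilon^2\big)$$
tasks suffice to tune the slopes for the perturbed problem.

## 7 Conclusion and future work

Without assumptions on the data, the cost of tuning activation slopes is the number of slopes times the capacity of the network being retrained. The linear dependence on $W$ in the bound of Balcan, Nguyen and Sharma is therefore necessary, already with one hidden layer.

Several questions remain. The deep lower bound uses a second hidden layer of width one, and we do not know the rate for deep networks of uniform width. With one hidden layer, a factor $\log W$ separates our bounds, and the case $n<4k$ is open. Extending the lower bounds to other activation families calls for analogues of Lemma 4.3.

## Appendix A: Proof of Lemma 5.5

Let $H$ have $N'=\lceil N/20\rceil$ rows. Independently for each column, take the sum of three independent uniformly random standard basis vectors.

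Suppose $t$ columns satisfy a linear relation with all coefficients nonzero. Every row they touch is then touched by at least two of them, so they touch at most $3t/2$ rows. For $t\le N/100$, the expected number of such sets of columns is at most
$$\binom Nt\binom{N'}{\lfloor3t/2\rfloor}\left(\frac{3t}{2N'}\right)^{3t}\le\left(C\sqrt{t/N}\right)^t .$$
For a small absolute constant $\delta_0$, the sum over $1\le t\le\delta_0N$ is less than $1$. Fix a matrix $H$ with no such set.

For Boolean $c$, the vector $Hc$ has nonnegative integer entries with sum at most $3N$. The number of such vectors is at most $\binom{3N+N'}{N'}\le166^{N'}\le2^{N/2}$ for large $N$. Some value $\psi$ is therefore attained by at least $2^{N/2}$ Boolean vectors. ∎
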